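\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\def\thesection{\arabic{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hb}{\bar{h}}

\begin{document}

\title{On the Corner Points of a Weak Gaussian Interference Channel: An Elementary Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of Sason's bounds on the corner points of the capacity region of a weak two-user Gaussian interference channel (GIC), where both cross-link gains lie in $(0,1)$. The proof includes the refinement in which one user operates within $\varepsilon$ of its single-user capacity. The original proof quotes the outer bound of Etkin, Tse and Wang and that of Kramer, and the latter rests on the entropy power inequality. Here the converse is derived directly from one lemma, applied once to each transmitter. The lemma is proved by cutting a random vector into exchangeable pieces, so the converse needs only Fano's inequality and the basic properties of differential entropy. The original statement interchanges the two cross-link gains in a coefficient of $\varepsilon$; we prove the corrected statement and show that the correction is necessary. A separate short argument, which uses the known formula for the gradient of mutual information but no optimal transport, recovers the result of Polyanskiy and Wu that locates the corner points of a weak GIC exactly.
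\end{abstract}

\section{Introduction}
\label{sec:intro}

Over a block of $n$ channel uses, a two-user Gaussian interference channel (GIC) in standard form acts by
\begin{equation}
Y_1 = X_1 + \sqrt{a_{12}}\,X_2 + Z_1, \qquad
Y_2 = \sqrt{a_{21}}\,X_1 + X_2 + Z_2 .
\label{eq:model}
\end{equation}
The four vectors $X_1,X_2,Z_1,Z_2\in\mathbb{R}^n$ are independent. The noises $Z_1,Z_2$ are standard Gaussian, and $X_i$ is the codeword of a uniformly distributed message, subject to $\E\|X_i\|^2\le nP_i$ with $P_i>0$. Receiver $i$ decodes message $i$ from $Y_i$. The capacity region consists of the limits of rate pairs along code sequences whose error probabilities vanish. The channel is \emph{weak} if $0<a_{12},a_{21}<1$, and this is assumed throughout. Logarithms are natural, and
\begin{equation}
C_i \triangleq \frac12\log(1+P_i), \qquad
R_1^* \triangleq \frac12\log\Bigl(1+\frac{a_{21}P_1}{1+P_2}\Bigr), \qquad
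R_2^* \triangleq \frac12\log\Bigl(1+\frac{a_{12}P_2}{1+P_1}\Bigr).
\end{equation}

The \emph{corner points} are the points $(C_1,R_2^{\rm c})$ and $(R_1^{\rm c},C_2)$ of the capacity region for which $R_2^{\rm c}$ and $R_1^{\rm c}$ are largest. Sason \cite{Sason15} studied them through two questions.

\begin{question}
If user~1 communicates at rate $C_1$, how large can the rate of user~2 be?
\end{question}

\begin{question}
\label{q:decode}
Can that rate pair be achieved with receiver~1 decoding both messages?
\end{question}

Costa proposed an answer in \cite{Costa85}. After a gap in his argument was found \cite{Sason04}, the answer became known as a conjecture. For a weak GIC it reads as follows.

\begin{conjecture}
\label{conj}
In the capacity region, $R_1\ge C_1-\varepsilon$ forces $R_2\le R_2^*+o(1)$ as $\varepsilon\to0$. The same holds with the users interchanged.
\end{conjecture}

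\subsection{On the Existing Proofs of the Bounds}

The main result of \cite{Sason15}, restated below as Theorem~\ref{thm:main}, bounds $R_2$ by the smaller of two explicit expressions, each affine in $\varepsilon$. The first is extracted from the outer bound of Etkin, Tse and Wang \cite[Theorem~3]{ETW08}, which is proved by genie-aided arguments. The second is extracted from Kramer's outer bound \cite[Theorem~2]{Kramer04} by solving for its free parameter and estimating a derivative. Kramer's bound in turn uses Costa's equivalence between one-sided and degraded channels \cite{Costa85}, Sato's reduction to a broadcast channel \cite{Sato78}, and Bergmans' converse \cite{Bergmans74}, which needs the entropy power inequality (EPI). Polyanskiy and Wu \cite[Theorem~7 and Remark~2]{PW16} shortened this chain to a direct application of the EPI. Together with \cite{ETW08}, this is the simplest earlier route to Theorem~\ref{thm:main} that we know.

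The proof given here invokes neither an outer bound nor the EPI. Its one lemma (Lemma~\ref{lem:main}) is a special case of the EPI, and the point is that this case follows in a few lines from the fact that conditioning reduces entropy. No derivative, Fisher information or transport map is involved. The same lemma serves for both expressions, and it delivers them already in affine form.

\subsection{On Conjecture~\ref{conj}}

Conjecture~\ref{conj} is now a theorem. Polyanskiy and Wu \cite{PW16} proved it using Talagrand's inequality and the continuity of entropy in the Wasserstein distance. Rioul \cite{Rioul17} gave a variant based on the Knothe map, and Bustin, Poor and Shamai \cite{BPS15} presented an approach through the minimum mean-square error (MMSE). These works all show that a capacity-achieving codeword affects the other user almost as Gaussian noise does. Gohari and Nair \cite{GN22} later proved, by means of an auxiliary receiver, that the $o(1)$ term is $O(\varepsilon)$. We add a short proof of Conjecture~\ref{conj} in which no codeword is replaced by a Gaussian vector.

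\subsection{Organization of the Paper}

Section~\ref{sec:main} contains Theorem~\ref{thm:main} and its complete proof. Section~\ref{sec:exact} proves Conjecture~\ref{conj} for all powers; it is a complement, and Section~\ref{sec:main} does not depend on it. Section~\ref{sec:summary} closes with two questions.

\section{On the Bounds for the Corner Points of a Weak GIC}
\label{sec:main}

For $i\in\{1,2\}$, let
\[
\Delta_i \triangleq \frac12\log\Bigl(1+\frac{P_i}{(1+a_{21}P_1)(1+a_{12}P_2)}\Bigr).
\]
The following is \cite[Theorem~1]{Sason15}, with one correction. In the April 2015 revision of that paper, the last coefficient in \eqref{eq:R2} has $a_{21}$ in place of $a_{12}$, and conversely in \eqref{eq:R1}. This makes no difference if $a_{12}=a_{21}$ or $\varepsilon=0$, but Example~\ref{ex:index} shows that the uncorrected bound is false in general.

\begin{theorem}
\label{thm:main}
Let $(R_1,R_2)$ lie in the capacity region of a weak GIC, and let $\varepsilon\ge0$. If $R_1\ge C_1-\varepsilon$, then
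\begin{equation}
R_2 \le \min\biggl\{ R_2^*+\Delta_2+2\varepsilon,\;\;
\frac12\log\Bigl(1+\frac{P_2}{1+P_1}\Bigr)+\Bigl(1+\frac{1+P_1}{a_{12}P_2}\Bigr)\varepsilon \biggr\}.
\label{eq:R2}
\end{equation}
If $R_2\ge C_2-\varepsilon$, then
\begin{equation}
R_1 \le \min\biggl\{ R_1^*+\Delta_1+2\varepsilon,\;\;
\frac12\log\Bigl(1+\frac{P_1}{1+P_2}\Bigr)+\Bigl(1+\frac{1+P_2}{a_{21}P_1}\Bigr)\varepsilon \biggr\}.
\label{eq:R1}
\end{equation}
For $\{i,j\}=\{1,2\}$, the corner points satisfy
\begin{equation}
R_i^* \le R_i^{\rm c} \le \min\biggl\{R_i^*+\Delta_i,\;\; \frac12\log\Bigl(1+\frac{P_i}{1+P_j}\Bigr)\biggr\}.
\label{eq:corner}
\end{equation}
If $P_1,P_2\to\infty$ with the gains fixed, then $\Delta_1,\Delta_2\to0$. In this limit, therefore:
\begin{enumerate}
\item the bound in Conjecture~\ref{conj} is valid and tight;
\item the distances of the corner points from $(C_1,R_2^*)$ and $(R_1^*,C_2)$ vanish;
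\item Question~\ref{q:decode} has a positive answer, since these two pairs are achievable with the receiver of the full-rate user decoding both messages.
\end{enumerate}
\end{theorem}

\subsection{A Comparison of Two Signal-to-Noise Ratios}

For a random vector $V\in\mathbb{R}^n$, write $\hb(V)\triangleq\frac1n h(V)-\frac12\log(2\pi e)$. A standard Gaussian vector has $\hb=0$, and the maximum-entropy property of the Gaussian law reads
\begin{equation}
\hb(V)\le\frac12\log\frac{\E\|V\|^2}{n}.
\label{eq:maxent}
\end{equation}

\begin{lemma}
\label{lem:main}
Let $X\in\mathbb{R}^n$ have a finite second moment, let $Z$ be an independent standard Gaussian vector, and put
\[
I(s)\triangleq\frac1n I(X;\sqrt{s}\,X+Z)=\hb(\sqrt{s}\,X+Z).
\]
Then, for all $s\in(0,1)$ and $Q>0$,
\begin{equation}
I(s)-\frac12\log(1+sQ)\;\ge\;\theta\,\Bigl[I(1)-\frac12\log(1+Q)\Bigr],
\qquad \theta\triangleq\frac{s(1+Q)}{1+sQ}\in(0,1).
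\label{eq:lemma}
\end{equation}
\end{lemma}

\begin{proof}
Both sides are continuous in $Q$, and $\theta$ is continuous and strictly increasing in $Q$. We may therefore assume that $\theta=j/k$ with integers $0<j<k$. Let $G$ be a further independent standard Gaussian vector, and set
\[
W=\frac{X+Z}{\sqrt{1+Q}}, \qquad W_t=\sqrt{t}\,W+\sqrt{1-t}\,G \quad (0\le t\le 1).
\]
Each $\hb(W_t)$ is finite. Since $W_\theta=\bigl(\sqrt{s}\,X+\sqrt{s}\,Z+\sqrt{1-s}\,G\bigr)/\sqrt{1+sQ}$, the claim \eqref{eq:lemma} is exactly
\begin{equation}
\hb(W_{j/k})\ge\frac{j}{k}\,\hb(W).
\label{eq:lieb}
\end{equation}

Take i.i.d.\ standard Gaussian vectors $G_1,\dots,G_k$, independent of $W$, with average $\bar G$. Define the exchangeable pieces
\[
V_i=\frac{W}{\sqrt{k}}+G_i-\bar G, \qquad i=1,\dots,k .
\]
For $\ell\le k$, apply to $(V_1,\dots,V_\ell)$ an orthogonal $\ell\times\ell$ matrix with first row $(1,\dots,1)/\sqrt{\ell}$. The first output is
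\[
\sqrt{\frac{\ell}{k}}\,W+\frac{1}{\sqrt{\ell}}\sum_{i\le\ell}(G_i-\bar G).
\]
Its Gaussian summand has variance $1-\ell/k$ per coordinate, so this output has the law of $W_{\ell/k}$. Every other row $u$ sums to zero and produces $\sum_{i\le\ell}u_iG_i$. These $\ell-1$ outputs are i.i.d.\ standard Gaussian vectors. They are uncorrelated with $\sum_{i\le\ell}G_i$ and with $\bar G$, and so they are independent of the first output. Orthogonal maps preserve entropy, and hence
\begin{equation}
h(V_1,\dots,V_\ell)=h(W_{\ell/k})+(\ell-1)\,h(G)=n\,\hb(W_{\ell/k})+\ell\,h(G).
\label{eq:pieces}
\end{equation}

By dropping a conditioning variable and then using exchangeability,
\[
h(V_{\ell+1}\mid V_1,\dots,V_\ell)\le h(V_{\ell+1}\mid V_2,\dots,V_\ell)=h(V_\ell\mid V_1,\dots,V_{\ell-1}), \qquad 1\le\ell<k.
\]
The terms in the chain rule are thus non-increasing, so that $\frac1j h(V_1,\dots,V_j)\ge\frac1k h(V_1,\dots,V_k)$. By \eqref{eq:pieces}, this is \eqref{eq:lieb}.
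\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Abbreviate $a=a_{12}$ and $b=a_{21}$, and take a code sequence that achieves $(R_1,R_2)$ with $R_1\ge C_1-\varepsilon$. We may assume that $\E X_i=0$, since centering changes no mutual information and increases no power. Let $I_i(s)$ be the function in Lemma~\ref{lem:main} for $X=X_i$, and put
\[
r_i=\frac1n I(X_i;Y_i), \qquad \varepsilon_n=C_1-r_1 .
\]
Fano's inequality gives
\begin{equation}
R_2\le\liminf_{n\to\infty} r_2, \qquad \limsup_{n\to\infty}\varepsilon_n\le\varepsilon .
\label{eq:fano}
\end{equation}
Since the inputs are independent,
\begin{equation}
r_1=\hb(Y_1)-I_2(a), \qquad r_2=\hb(Y_2)-I_1(b), \qquad r_i\le I_i(1),
\label{eq:basic}
\end{equation}
where the last inequality is obtained by revealing the interfering codeword. By \eqref{eq:maxent}, $\hb(Y_1)\le\frac12\log(1+P_1+aP_2)=C_1+R_2^*$. The first identity in \eqref{eq:basic} therefore yields
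\begin{equation}
I_2(a)\le R_2^*+\varepsilon_n .
\label{eq:key}
\end{equation}

\emph{The lemma for transmitter~2.} Choose $s=a$ and $Q=P_2/(1+P_1)$, so that $\frac12\log(1+sQ)=R_2^*$. By \eqref{eq:key}, the left side of \eqref{eq:lemma} is at most $\varepsilon_n$. Hence
\begin{equation}
r_2\le I_2(1)\le\frac12\log\Bigl(1+\frac{P_2}{1+P_1}\Bigr)+\frac{\varepsilon_n}{\theta_2},
\qquad
\frac{1}{\theta_2}=\frac{1+P_1+aP_2}{a(1+P_1+P_2)}<1+\frac{1+P_1}{aP_2}.
\label{eq:second}
\end{equation}

\emph{The lemma for transmitter~1.} Choose $s=b$ and $Q=P_1$. Since $I_1(1)\ge C_1-\varepsilon_n$,
\begin{equation}
I_1(b)\ge\frac12\log(1+bP_1)-\theta_1\varepsilon_n,
\qquad \theta_1=\frac{b(1+P_1)}{1+bP_1}<1 .
\label{eq:I1}
\end{equation}
To bound $\hb(Y_2)$, let $S=\sqrt{a}\,X_2+Z_1$ and $\gamma=\sqrt{a}\,P_2/(1+aP_2)$. As $Z_1$ is independent of $(X_2,Y_2)$,
\begin{equation}
h(Y_2)+h(Z_1)=h(Y_2)+h(S\mid Y_2,X_2)\le h(Y_2,S)\le h(S)+h(Y_2-\gamma S).
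\label{eq:genie}
\end{equation}
The vector $Y_2-\gamma S=\sqrt{b}\,X_1+Z_2+\frac{X_2}{1+aP_2}-\gamma Z_1$ has average power at most $1+bP_1+\frac{P_2}{1+aP_2}$. Thus \eqref{eq:maxent} and \eqref{eq:genie} give
\[
\hb(Y_2)\le I_2(a)+\frac12\log(1+bP_1)+\Delta_2 .
\]
Subtracting \eqref{eq:I1}, and using \eqref{eq:basic} and \eqref{eq:key}, we get
\begin{equation}
r_2\le R_2^*+\Delta_2+(1+\theta_1)\,\varepsilon_n .
\label{eq:first}
\end{equation}
By \eqref{eq:fano}, the bounds \eqref{eq:second} and \eqref{eq:first} prove \eqref{eq:R2}. Interchanging the users proves \eqref{eq:R1}, and $\varepsilon=0$ gives the upper bounds in \eqref{eq:corner}.

\emph{Achievability and the limit.} Use independent Gaussian codebooks. Receiver~1 treats $X_1$ as noise and decodes message~2 at any rate below $R_2^*$. It then removes $X_2$ and decodes message~1 at any rate below $C_1$. Receiver~2 also treats $X_1$ as noise, which suffices because $\frac{P_2}{1+bP_1}\ge\frac{aP_2}{1+P_1}$. So $(C_1,R_2^*)$ is achievable with receiver~1 decoding both messages, and symmetrically for $(R_1^*,C_2)$. This proves the lower bounds in \eqref{eq:corner}. Finally, for $\{i,j\}=\{1,2\}$,
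\[
0\le\Delta_i\le\frac12\log\Bigl(1+\frac{1}{abP_j}\Bigr)\longrightarrow0 \qquad (P_j\to\infty).
\]
Together with \eqref{eq:R2}--\eqref{eq:corner} and the scheme just described, this gives the three asymptotic assertions.
\end{proof}

\begin{remark}
The proof gives the coefficients $1+\theta_1$ and $1/\theta_2$, both strictly smaller than the coefficients of $\varepsilon$ in \eqref{eq:R2}.
\end{remark}

\begin{remark}
The ingredients have the following sources. The side information $S$ in \eqref{eq:genie} is that of \cite{ETW08}. The passage from \eqref{eq:key} to \eqref{eq:second} parallels the use of the EPI in \cite{PW16}, and a qualitative form of \eqref{eq:I1} is \cite[Lemma~4]{Rioul17}. Inequality \eqref{eq:lieb} is Lieb's form of the EPI \cite{Lieb78} with one Gaussian summand. For $k=2$, its proof above reduces to the known argument by rotation and subadditivity; see \cite{WM14}, and \cite{MNT19} for extensions under symmetry assumptions. The monotonicity used for general $k$ is an instance of Han's inequality \cite{Han78}. Up to scale, the $V_i$ are the increments of a Brownian bridge ending at $W$, a process that also underlies the stochastic proof of the EPI in \cite{Lehec13}.
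\end{remark}

\begin{example}
\label{ex:index}
The gain $a_{12}$ in the last coefficient of \eqref{eq:R2} cannot be replaced by $a_{21}$. Let $P_1=P_2=1$, $a_{12}=\frac1{100}$ and $a_{21}=\frac12$. Treating interference as noise achieves
\[
R_1=\frac12\log\frac{201}{101}, \qquad R_2=\frac12\log\frac53 ,
\]
so that $R_1=C_1-\varepsilon$ with $\varepsilon=\frac12\log\frac{202}{201}$. With $a_{21}$ in place of $a_{12}$, the coefficient equals $5$, and the bound would assert that $\frac53\le\frac32\bigl(\frac{202}{201}\bigr)^5$. The right side is below $1.55$.
\end{example}

\section{On the Exact Location of the Corner Points}
\label{sec:exact}

The conclusion $R_i^{\rm c}=R_i^*$ in the next theorem is due to \cite{PW16}, which also has an error term of order $\sqrt{\varepsilon}$. Our purpose is the short proof.

\begin{theorem}
\label{thm:exact}
Let $(R_1,R_2)$ lie in the capacity region of a weak GIC, with rates in nats, and let $0<\varepsilon\le\frac{a_{12}}{4(1-a_{12})}$. If $R_1\ge C_1-\varepsilon$, then
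\begin{equation}
R_2\le R_2^*+\varepsilon+\Bigl(1+\frac1{P_1}\Bigr)\sqrt{\frac{(1-a_{12})\,\varepsilon}{a_{12}}}\, .
\label{eq:exact}
\end{equation}
The same holds with the users interchanged. In particular, Conjecture~\ref{conj} holds for all $P_1,P_2>0$, and the corner points are $(C_1,R_2^*)$ and $(R_1^*,C_2)$.
\end{theorem}

We use one external result, the gradient formula of Palomar and Verd\'u \cite{PV06} in its real-valued form. Let $X$ take finitely many values, let $N$ be an independent standard Gaussian vector, and let $H$ be a matrix. Then $I(X;HX+N)$ is differentiable in $H$, and
\begin{equation}
\nabla_H\, I(X;HX+N)=HM,
\label{eq:grad}
\end{equation}
where $M$ is the covariance matrix of $X-\E[X\mid HX+N]$.

Keep the notation of Section~\ref{sec:main}. With a further independent standard Gaussian vector $Z$, define
\[
T_c=X_1+cX_2+Z_1, \qquad U_s=\sqrt{s}\,X_2+Z, \qquad
m(s)=\frac1n\E\bigl\|X_2-\E[X_2\mid U_s]\bigr\|^2 .
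\]
A special case of \eqref{eq:grad} is the I-MMSE relation $I_2'(s)=m(s)/2$ of \cite{GSV05}. The estimator $U_s/\sqrt{s}$ shows that $m(s)\le1/s$. Also, a rotation turns the pair $(cX_2+Z_1,\,U_s)$ into a copy of $U_{s+c^2}$ and an independent noise, so
\begin{equation}
I(X_2;\,cX_2+Z_1,\,U_s)=nI_2(s+c^2).
\label{eq:add}
\end{equation}

The next lemma says that receiver~1 loses nothing if part of the interference is moved to a separate observation.

\begin{lemma}
\label{lem:weaken}
If $0<c\le\sqrt{a}$ and $s\ge a-c^2$, then $I(X_1;T_c\mid U_s)\ge I(X_1;Y_1)$.
\end{lemma}

\begin{proof}
By independence, $I(X_1;T_c\mid U_s)=I(X_1;T_c,U_s)$, and by data processing this is non-decreasing in $s$. We may therefore take $s=a-c^2$. The chain rule and \eqref{eq:add} give
\[
\phi(c)\triangleq I(X_1,X_2;\,T_c,U_{a-c^2})=I(X_1;T_c\mid U_{a-c^2})+nI_2(a).
\]
The function $\phi$ is continuous, and the lemma holds with equality at $c=\sqrt{a}$. So it suffices to show that $\phi'\le0$ on $(0,\sqrt{a})$.

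The channel from $(X_1,X_2)$ to $(T_c,U_{a-c^2})$ has a matrix $H_c$ with
\[
H_c^{\mathsf T}H_c=\begin{pmatrix}1&c\\ c&a\end{pmatrix}\otimes \mathrm{Id}_n .
\]
Let $\hat X_i$ be the conditional mean of $X_i$ given the two outputs. By \eqref{eq:grad},
\begin{equation}
\phi'(c)=\frac12\operatorname{tr}\Bigl(M\,\frac{d}{dc}\bigl(H_c^{\mathsf T}H_c\bigr)\Bigr)
=\E\bigl\langle X_1-\hat X_1,\,X_2-\hat X_2\bigr\rangle .
\label{eq:phi}
\end{equation}
For fixed outputs, Bayes' rule shows that the posterior law on the product of the two codebooks has the form
\[
\pi(x_1,x_2)=f(x_1)\,g(x_2)\,e^{-c\langle x_1,x_2\rangle}, \qquad f,g>0 .
\]
Let $\tilde\pi$ be the product of its marginals. A function of $x_1$ alone, or of $x_2$ alone, has the same mean under $\pi$ and $\tilde\pi$. Therefore
\[
0\le\sum_{x_1,x_2}(\pi-\tilde\pi)\log\frac{\pi}{\tilde\pi}
=-c\sum_{x_1,x_2}(\pi-\tilde\pi)\,\langle x_1,x_2\rangle .
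\]
The last sum is the posterior mean of $\langle X_1-\hat X_1,X_2-\hat X_2\rangle$. Averaging over the outputs shows that \eqref{eq:phi} is non-positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix $\delta\in(0,a]$, let $c=\sqrt{\delta}$, and let $s\in[a,1]$. The vector $T_c-c\,\E[X_2\mid U_s]$ has average power at most $1+P_1+\delta m(s)$, which bounds $h(T_c\mid U_s)$ through \eqref{eq:maxent}. By \eqref{eq:add},
\[
h(T_c\mid U_s,X_1)=h(Z_1)+n\bigl[I_2(s+\delta)-I_2(s)\bigr].
\]
Lemma~\ref{lem:weaken} therefore gives
\[
C_1-\varepsilon_n\le\frac12\log\bigl(1+P_1+\delta m(s)\bigr)-\bigl[I_2(s+\delta)-I_2(s)\bigr].
\]
Using $\log(1+x)\le x$ and $m=2I_2'$, we obtain
\begin{equation}
I_2(s+\delta)-I_2(s)\le\varepsilon_n+\frac{\delta\, I_2'(s)}{1+P_1}.
\label{eq:increment}
\end{equation}
Put $\Gamma=I_2(1)-I_2(a)$, and integrate \eqref{eq:increment} over $s\in[a,1]$. The right side integrates to $(1-a)\varepsilon_n+\frac{\delta\Gamma}{1+P_1}$. Since $0\le I_2'\le\frac1{2a}$ on $[a,\infty)$, the left side integrates to
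\[
\int_0^\delta\bigl[I_2(1+u)-I_2(a+u)\bigr]\,du\;\ge\;\delta\,\Gamma-\frac{\delta^2}{4a}.
\]
Solving for $\Gamma$, and using \eqref{eq:basic} and \eqref{eq:key},
\[
r_2\le I_2(a)+\Gamma\le R_2^*+\varepsilon_n+\Bigl(1+\frac1{P_1}\Bigr)\Bigl(\frac{(1-a)\,\varepsilon_n}{\delta}+\frac{\delta}{4a}\Bigr).
\]
Choose $\delta=2\sqrt{a(1-a)\varepsilon}$, which is at most $a$ by the assumption on $\varepsilon$. Then \eqref{eq:fano} yields \eqref{eq:exact}. Letting $\varepsilon\to0$ and recalling the lower bounds in \eqref{eq:corner} identifies the corner points.
\end{proof}

\begin{remark}
Lemma~\ref{lem:weaken} can also be deduced from the concavity of mutual information in the matrix $H^{\mathsf T}H$ (see \cite{RPD18}), since $\phi$ is then concave and is largest at $c=0$.
\end{remark}

\section{Summary and Outlook}
\label{sec:summary}

For a weak GIC, a rate near $C_1$ limits the entropy of the interference at receiver~1, as expressed by \eqref{eq:key}. Both bounds of Theorem~\ref{thm:main} follow from this observation, the side-information inequality \eqref{eq:genie}, and Lemma~\ref{lem:main}. All three rest on basic properties of entropy. With the gradient formula \eqref{eq:grad}, the same observation leads to the exact corner points.

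Two questions are not settled here.
\begin{enumerate}
\item Can Theorem~\ref{thm:exact} be proved without \eqref{eq:grad}, using only the tools of Section~\ref{sec:main}?
\item Can the argument of Section~\ref{sec:exact} be refined to give the linear dependence on $\varepsilon$ that is known from \cite{GN22}?
\end{enumerate}

\end{document}
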